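# Tail of the spacing distribution for mixed symmetry classes and the limits of the Wigner surmise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large nearest-neighbor spacings $s$ in the bulk of infinitely large random matrices interpolating between the GOE or GSE and the GUE. For the GOE to GUE transition with coupling $\Lambda=o(\sqrt s)$, the ratio of the spacing density to its GOE value is governed by one function of $\Lambda s$, the square of a Painlevé III determinant. The ratio is asymptotic to this function if $\Lambda s$ is bounded, and their logarithms are asymptotically equal if $\Lambda s\to\infty$. At fixed $\Lambda>0$ this gives $\ln P(s)=-\frac{\pi^2}{16}[s^2+9(\Lambda s/4)^{4/3}]+o(s^{4/3})$. For the GSE to GUE transition we prove the analogous law for the integrated tail, provided that $\Lambda s$ tends to a positive constant or $s^{-1/4}\ll\Lambda\ll s^{1/2}$. At fixed coupling, every surmise built from centered Gaussian matrices of fixed size therefore misses the integrated tail by a factor of at least $\exp[(c+o(1))s^{4/3}]$. We find the optimal $c$.

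## I. Introduction

The spacings between neighboring levels are a standard probe of the symmetries of a chaotic quantum system. Their exact distribution in random matrix theory involves Fredholm determinants, and in practice it is often replaced by the Wigner surmise, the result for the smallest nontrivial matrices.

Schierenberg, Bruckmann and Wettig [1], building on Ref. [2], worked out such surmises for transitions between symmetry classes. They found good agreement with large matrices. They also observed that their formulas for the GOE to GUE transition and several others are dominated at large $s$ by the ensemble with the smaller Dyson index. Nishigaki [3] evaluated the exact GOE to GUE distribution numerically and saw the agreement deteriorate for $s\gtrsim2$. Here we ask what the true tail is, and how much could be gained by using larger matrices in the surmise or by matching the couplings better.

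For the pure ensembles the tail follows from Dyson's expansion [4], proved with its constant term by Ehrhardt [5]. The exponent contains $s^2$, $s$ and $\ln s$. For the transitions to the GUE the correlation functions were found by Pandey and Mehta [6,7]. Recent work on the GOE to GUE case establishes universality [8] and treats counting fluctuations [9]. We know of no published large-$s$ expansion for these transitions.

We show that a fixed coupling leaves the $s^2$ term unchanged and creates a new term of order $s^{4/3}$, which no Gaussian surmise can produce. This term is the far end of a crossover that sets in at $\Lambda\sim1/s$. The crossover function is built from a determinant known in the theory of singularly perturbed Laguerre weights [10–12].

Section II states the results, and Sec. III derives them from four lemmas and one asymptotic formula. We conclude in Sec. IV. The longer proofs are given in the appendices.

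## II. Spacing distributions at large $s$

### A. Preliminaries

Let $H=H_\beta+\alpha H_2$, with $H_\beta$ from the GOE ($\beta=1$) or GSE ($\beta=4$) and $H_2$ from the GUE without self-dual symmetry. Diagonal elements have unit variance. Let $\varrho$ be the local density of eigenvalues, counted with multiplicity. We measure energies in units of $1/\varrho$ and send the dimension to infinity at fixed $t=(\varrho\alpha)^2$. In terms of the coupling $\Lambda$ of Ref. [1],

$$t=\Lambda^2/\pi\quad(\beta=1),\qquad t=9\pi\Lambda^2/64\quad(\beta=4).$$

The limiting correlation functions are quaternion determinants of the kernel with diagonal entries $\sin(\pi x)/\pi x$ and off-diagonal entries

$$-\frac1\pi\int_0^\pi k^{\pm1}e^{tk^2}\sin kx\,dk,\qquad-\frac1\pi\int_\pi^\infty k^{\mp1}e^{-tk^2}\sin kx\,dk,\tag{2.1}$$

where the upper signs refer to $\beta=1$ [6,7].

Let $E_\beta(s;t)$ be the probability that an interval of length $s$ is empty. Then $Q_\beta=-\partial_sE_\beta$ is the probability that a spacing exceeds $s$, and $P_\beta=-\partial_sQ_\beta$ is the spacing density. For $\beta=4$, spacings within and between Kramers pairs are pooled.

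At $t=0$ one has $E_1=D_+^0$ and $E_4=(D^0_++D^0_-)/2$, where $D^0_\pm$ are the determinants of the even and odd sine kernels [7]. With constants $c_\pm$, they satisfy [5]

$$\ln D^0_\pm=-\frac{\pi^2s^2}{16}\mp\frac{\pi s}4-\frac18\ln s+c_\pm+o(1).\tag{2.2}$$

For $\nu=\pm\frac12$, let $\{x_j\}$ be the determinantal process on $(0,\infty)$ with kernel

$$K_{\pm1/2}(x,x')=\frac{\sin(x-x')}{\pi(x-x')}\mp\frac{\sin(x+x')}{\pi(x+x')}.$$

The points $x_j^2$ form the hard-edge Bessel process of order $\nu$. We define

$$\varphi_\nu(u)=\Big\langle e^{-4u\sum_jx_j^{-2}}\Big\rangle=\det\big[1-(1-e^{-4u/x^2})K_\nu\big].\tag{2.3}$$

This function is positive and continuous, and $\varphi_\nu(0)=1$. Such averages are known to be described by the Painlevé III equation [10–12], a fact that we do not use. As $u\to\infty$,

$$\ln\varphi_\nu(u)=-\tfrac92(u/4)^{2/3}+O(u^{1/3}).\tag{2.4}$$

For $\nu>0$ this is contained in Ref. [12]. Appendix D gives a short proof covering both signs.

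From now on $s\to\infty$, the coupling $t>0$ may depend on $s$, and

$$t/s\to0,\qquad u=\pi^4ts^2/256.\tag{2.5}$$

### B. GOE to GUE

**Theorem 1.** *In the limit (2.5),*

$$\ln\frac{P_1(s;t)}{P_1(s;0)}=2\ln\varphi_{1/2}(u)+o\big(1+u^{2/3}\big).\tag{2.6}$$

*The same formula holds for $Q_1$ and $E_1$.*

Two limiting cases are of particular interest. If $\Lambda s\to x<\infty$, the ratio in Eq. (2.6) converges to $\varphi_{1/2}(\pi^3x^2/256)^2$. In the same limit the $2\times2$ surmise of Refs. [1,2], with $\lambda=\Lambda$, gives the Gaussian $e^{-\pi x^2/4}$.

If $\Lambda>0$ is fixed, then

$$\ln P_1(s;t)=-\frac{\pi^2}{16}\Big[s^2+9\Big(\frac{\Lambda s}4\Big)^{4/3}\Big]+o(s^{4/3}).\tag{2.7}$$

The leading term is that of the GOE, however large $\Lambda$ is. Nevertheless, the ratio to the GOE density decays faster than any exponential.

The exponent has a heuristic explanation. A large gap piles up about $\sqrt{sd}$ levels within a distance $d$ of its edges. Moving them by $d$ during a Brownian time $t$ costs $\sqrt{sd}\,d^2/t$, whereas their interaction energy is of order $sd$. The two balance at $d\sim(t^2s)^{1/3}$, with a cost of order $(ts^2)^{2/3}$.

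### C. GSE to GUE without self-dual symmetry

**Theorem 2.** *In the limit (2.5), assume that either $u$ tends to a positive constant or $t\sqrt s\to\infty$. Then*

$$\ln\frac{Q_4(s;t)}{Q_4(s;0)}=2\ln\varphi_{-1/2}(u)+o\big(1+u^{2/3}\big).\tag{2.8}$$

*The same formula holds for $E_4$.*

The two transitions thus have different crossover functions but the same $s^{4/3}$ term at fixed $t$. For $\beta=4$ our proof does not cover the intermediate range $s^{-2}\ll t\lesssim s^{-1/2}$.

### D. Consequence for Wigner surmises

By a *Gaussian surmise* we mean the law of a spacing, not identically zero, of a Hermitian matrix of fixed size whose entries are centered and jointly Gaussian. We also allow finite mixtures of such laws. The size, the covariances and the scale are arbitrary and may depend on $t$. This includes all surmises of Ref. [1] for transitions between Gaussian ensembles.

**Corollary.** *Fix $t>0$ and $\beta\in\{1,4\}$. The integrated tail $Q_{\rm sur}$ of any Gaussian surmise satisfies*

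$$\liminf_{s\to\infty}\,s^{-4/3}\left|\ln\frac{Q_{\rm sur}(s)}{Q_\beta(s;t)}\right|\ge9\Big(\frac{\pi^4t}{1024}\Big)^{2/3}.\tag{2.9}$$

*Equality is attained by a suitably rescaled $2\times2$ surmise.*

*Proof.* The spacing is a Lipschitz function of a standard Gaussian vector $\xi$, positively homogeneous of degree one. Let $m>0$ be its maximum on the unit sphere. The spacing can exceed $s$ only if $|\xi|>s/m$. It does exceed $s$ if $|\xi|>s/(m-s^{-2})$ and $\xi/|\xi|$ lies in a suitable cap with radius of order $s^{-2}$. Hence $\ln Q_{\rm sur}=-bs^2+O(\ln s)$ for some $b>0$, also for mixtures.

By Eqs. (2.2) and (2.4) and the theorems, $\ln Q_\beta=-\pi^2s^2/16-9(u/4)^{2/3}+o(s^{4/3})$. The left side of Eq. (2.9) is therefore infinite unless $b=\pi^2/16$, in which case equality holds. ∎

For the pure GOE and GSE, rescaling reduces the logarithmic error to $O(s)$. The larger error in Eq. (2.9) is caused by the mixing.

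## III. Derivation of the results

We put $R=s/2$ and $\hat g(k)=\int g(x)e^{-ikx}dx$. The letters $c,C$ denote positive constants. By passing to subsequences we may assume that $u\to u_0\in[0,\infty]$.

### A. Reduction to a positive operator

Let $T=T_t$ be the Fourier multiplier $e^{-tk^2}$, i.e., convolution with $p(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. Let $\Pi$ project $L^2(\mathbb R)$ onto frequencies $|k|\le\pi$, and let $\mathcal H_\pm$ be the even and odd parts of its range. We write $J$ for the indicator of $[-R,R]$ and $\chi=1-J$, and we define

$$M=M_t=\Pi\chi T\chi\Pi,\qquad D_\pm=\det\nolimits_{\mathcal H_\pm}(T^{-1}M).$$

On $\mathcal H_\pm$ the operator $M$ is injective and differs from $T$ by a trace-class operator, so it is invertible. At $t=0$ we have $D_\pm=D_\pm^0$.

**Lemma 1** (App. A). *Let $f_1,f_2,f_3$ be obtained by applying $M^{-1}\Pi\chi T$ to $J$, $\delta_R+\delta_{-R}$ and $\delta_R-\delta_{-R}$, respectively. Then*

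$$E_1=D_+[1+f_1(R)]\ge D_+,\tag{3.1}$$

$$E_4=D_+\Big[1+\int_0^Rf_2\Big]\ge D_+,\tag{3.2}$$

$$E_4=D_-\Big[1-\int_R^\infty f_3\Big],\tag{3.3}$$

*where the last integral converges as an improper integral. Moreover, $Q_1(s;t)$ is convex in $s\ge2$ for every $t\ge0$.*

### B. The edge of the gap

Let $y>0$ be the distance from the right end of the gap. An *edge space* consists of all functions in $L^2(0,\infty)$ of the form

$$g(y)=(1+\theta y/R)^\kappa F(r),\qquad r=\sqrt{2Ry+\theta y^2},\tag{3.4}$$

with $F$ even, entire and of exponential type at most $\gamma$. We extend $g$ by zero to $y<0$ and use three cases:

| Space | $\theta$ | $\kappa$ | $\gamma$ |
|---|---|---|---|
| $V_+$ | 1 | 0 | $\pi$ |
| $V_-$ | 1 | 1 | $\pi$ |
| $W_\gamma$ | 0 | 0 | in $[1,4]$ |

For $\theta=1$ and $x=R+y$ we have $r^2=x^2-R^2$. By the Paley–Wiener theorem, $V_\pm=\{f(R+\cdot):f\in\mathcal H_\pm\}$. The spaces $W_\gamma$ are exactly solvable approximations.

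For an edge space $V$, let $\tau_1\le\tau_2\le\dots$ be the min–max values of $\langle g,Tg\rangle/\|g\|^2$ on $V$. Let $\zeta$ be the indicator of $y<0$. If $\tau_1>0$, there is a unique $h\in V$ with

$$\langle g,T(h-\zeta)\rangle=0\quad\text{for all }g\in V.\tag{3.5}$$

**Lemma 2** (App. B). *Let $V=W_\gamma$ and $a=\gamma^2R/2$, and evaluate $\varphi_{\pm1/2}$ at $ta^2/16$. The compression of $T$ to $V$ is unitarily equivalent to the Wiener–Hopf operator on $(0,a)$ with symbol $e^{-t/q^2}$. Its determinant is $\varphi_{1/2}\varphi_{-1/2}$, and $\tau_1\ge c\exp[-2(ta^2)^{1/3}]$. Furthermore,*

$$1+h(0)=\frac{\varphi_{1/2}}{\varphi_{-1/2}},\qquad\frac12-(Th)(0)=\frac{\varphi_{-1/2}}{2\varphi_{1/2}}.\tag{3.6}$$

For $\gamma=\pi$ the argument $ta^2/16$ equals $u$.

**Lemma 3** (App. C). *For $R\ge1$, every element of an edge space satisfies*

$$|F(r)|\le C\sqrt R\,\|g\|\,e^{\gamma|\operatorname{Im}r|}.\tag{3.7}$$

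*Fix a small $\delta>0$ and put $\Omega=\delta^{3/2}R$. Let $V,V'$ be edge spaces with $\gamma'\ge\gamma+C\delta$. Let $\tau_j$ refer to $(V,t)$ and $\tau'_j$ to $(V',(1+\delta)t)$. If $R$ is large and $t/R$ is small, depending on $\delta$, then for all $j$*

$$\sqrt{1-\tau_j'}\ge\sqrt{1-\tau_j}-C\sqrt{t/\delta}-e^{-\Omega/4},\tag{3.8}$$

$$\tau_j'\le C\tau_j+e^{-\Omega/4}\quad\text{if }\tau_j<ce^{-Ct/\delta}.\tag{3.9}$$

*The constants $c,C$ are absolute.*

### C. Asymptotics of $D_\pm$

The next lemma removes the part of the spectrum that is not due to the edge. We denote singular values by $\sigma_j$.

**Lemma 4.** *Let $A,B$ be self-adjoint with spectra in $(0,1]$. Assume that $B\ge e^{-\mu}$ with $\mu=o(R)$, and that $\sum_{j>CR}\sigma_j(A-B)\le e^{-R}$. Then*

$$-\ln\det(B^{-1}A)=\sum_j(-\ln\tau_j-\mu)_++O(\mu R)+o(1),\tag{3.10}$$

*where $\tau_j$ are the min–max values of $A$.*

*Proof.* By Krein's formula [13], the left side is $\int_0^1\xi(x)\,dx/x$, where $\xi$ is the spectral shift function. For $x<e^{-\mu}$, $\xi(x)$ counts the eigenvalues of $A$ below $x$, and this range gives the sum.

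The spectral shift function is additive, is bounded by the rank of the perturbation, and has $L^1$ norm at most its trace norm. Thus $|\xi|\le CR+\xi_2$ with $\int\xi_2\le e^{-R}$. The remaining range contributes at most $C\mu R+e^{\mu-R}$ in modulus. ∎

**Proposition.** *In the limit (2.5), $\tau_1(V_\pm)\ge c\exp(-Cu^{1/3})$ and*

$$\ln(D_\pm/D_\pm^0)=\ln[\varphi_{1/2}(u)\varphi_{-1/2}(u)]+o(1+u^{2/3}).\tag{3.11}$$

*Proof.* Equation (2.5) implies

$$t=o(u^{1/3}),\qquad u^{1/3}=o(R),\qquad tR=o(u^{2/3}).\tag{3.12}$$

The bound on $\tau_1$ follows from Lemma 2 and Eq. (3.9) with $V'=W_4$ and a fixed $\delta$.

*Step 1: the spaces $V_\pm$.* The map $U=\chi\Pi M_0^{-1/2}$ is an isometry on $\mathcal H_\pm$. Put $A=U^*TU$ and $B=T|_{\mathcal H_\pm}$, so that $D_\pm/D_\pm^0=\det(B^{-1}A)$. We have

$$A-B=(U-\Pi)^*TU+\Pi T(U-\Pi),$$

$$(U-\Pi)^*(U-\Pi)=2-2M_0^{1/2}\le2\Pi J\Pi.$$

In the Fourier representation, $J\Pi$ has the kernel $e^{ikx}/\sqrt{2\pi}$ on $|x|\le R$, $|k|\le\pi$. Truncating the exponential series after $CR$ terms leaves a remainder of trace norm at most $e^{-2R}$. Hence Lemma 4 applies for $\pi^2t\le\mu=o(R)$.

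The operator $A$ represents $T$ on $\chi\mathcal H_\pm$. If this space is identified with $V_\pm$, the kernel becomes $p(y-y')\pm p(y+y'+2R)$. The second term couples the two edges and has norm at most $e^{-R^2/t}\le e^{-R}$. It only changes the constants in Eqs. (3.8) and (3.9), so we use these bounds for the min–max values of $A$ as well.

*Step 2: the spaces $W_\gamma$.* Let $A$ be the operator of Lemma 2, and let $B$ have the symbol $\max(e^{-t/q^2},e^{-t})$. The symbols differ only for $|q|<1$, so the same truncation shows that Lemma 4 applies. Jensen's inequality, applied to each eigenvector of $B$, gives

$$0\le-\ln\det B\le\frac a{2\pi}\int t\min(1,q^{-2})\,dq=O(tR).$$

Thus the right side of Eq. (3.10) also describes $-\ln\det A$.

*Step 3: comparison.* Fix small $\varepsilon,\delta>0$ and put $\mu=Kt+R^{-2}$. We claim that, for large $K$ and in the setting of Lemma 3,

$$-\ln\tau_j'\ge(1-\varepsilon)(-\ln\tau_j)\quad\text{whenever }-\ln\tau_j>\mu.\tag{3.13}$$

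Since $\tau_1'\ge e^{-o(R)}$, Eq. (3.9) gives $\tau_j'\le2C\tau_j$ whenever it applies. This proves the claim if $-\ln\tau_j$ also exceeds a suitable constant $X_\varepsilon$.

Otherwise $\tau_j\ge e^{-X_\varepsilon}$ and $1-\tau_j\ge c_\varepsilon\mu$. Then Eq. (3.8) gives $\tau'_j\le\tau_j+\varepsilon'(1-\tau_j)$, where $\varepsilon'$ is arbitrarily small for large $K$ and $R$. This again implies Eq. (3.13).

Let $\mathcal L$ denote $-\ln(D_\pm/D^0_\pm)$ for $V_\pm$ and $-\ln\det A$ for $W_\gamma$. Use Eq. (3.10) with $\mu$ for $V$ and with $(1-\varepsilon)\mu$ for $V'$. By Eqs. (3.12) and (3.13),

$$\mathcal L(V')\ge(1-\varepsilon)\mathcal L(V)-o(1+u^{2/3}).$$

We apply this inequality to both steps of the chain

$$\big(W_{\pi-C\delta},\,t/(1+\delta)\big)\to(V_\pm,t)\to\big(W_{\pi+C\delta},\,(1+\delta)t\big).$$

At both ends Lemma 2 gives $\mathcal L=-\ln(\varphi_{1/2}\varphi_{-1/2})$, with argument $u[1+O(\delta)]$. Now let $\varepsilon,\delta\to0$, using continuity if $u_0<\infty$ and Eq. (2.4) if $u_0=\infty$. ∎

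### D. GOE to GUE

It remains to evaluate the brackets in Lemma 1. Let $h_\pm$ solve Eq. (3.5) in $V_\pm$. The norm of $T\zeta$ on $y>0$ is $Ct^{1/4}$, so

$$\|h_\pm\|\le Ct^{1/4}e^{Cu^{1/3}}.\tag{3.14}$$

The equation for $f_1(R+\cdot)$ differs from that for $h_+$ only by exponentially small terms from the other edge. As $\tau_1\ge e^{-o(R)}$, Eq. (3.7) gives $f_1(R)=h_+(0)+o(1)$.

If $u_0=\infty$, Eqs. (3.1), (3.7) and (3.14) give $0\le\ln(E_1/D_+)\le Cu^{1/3}$. Together with Eqs. (3.11) and (2.4), this proves Eq. (2.6) for $E_1$.

If $u_0<\infty$, rescale to $z=ay$ with $a=\pi^2R/2$. The time becomes $16u$, and $r^2=4z/\pi^2+z^2/a^2$. The functions $h_\pm$ are bounded in $L^2(dz)$, and by Eq. (3.7) the associated $F$ obey $|F|\le Ce^{\pi|\operatorname{Im}r|}$. By Montel's theorem a subsequence converges, weakly and locally uniformly, to an element $h$ of the rescaled space $W_\pi$.

For a fixed even Schwartz function $F$ of type at most $\pi$, the test function (3.4) converges in $L^2(dz)$ by dominated convergence. The limits are dense in the rescaled $W_\pi$. Hence $h$ is the solution of Eq. (3.5) in that space, and Eq. (3.6) gives

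$$1+h_\pm(0)\to\frac{\varphi_{1/2}(u_0)}{\varphi_{-1/2}(u_0)},\qquad\frac12-(Th_\pm)(0)\to\frac{\varphi_{-1/2}(u_0)}{2\varphi_{1/2}(u_0)}.\tag{3.15}$$

The second limit is claimed only for $u_0>0$. Equations (3.1), (3.11) and (3.15) yield $E_1(s;t)/E_1(s;0)\to\varphi_{1/2}(u_0)^2$.

### E. GSE to GUE

Suppose first that $t\sqrt s\to\infty$, so that $s=o(u^{2/3})$. The bound (B1) below gives $M_0\ge ce^{-2\pi R}$. With $A$ from Step 1 we have $M=M_0^{1/2}AM_0^{1/2}$, and hence $\|M^{-1}\|\le e^{Cs}$. Equation (3.2) then shows that $E_4=D_+e^{O(s)}$. Also $E_4(s;0)=D_+^0e^{O(s)}$. Thus Eq. (2.8) for $E_4$ follows from Eqs. (3.11) and (2.4).

Now let $0<u_0<\infty$. The function $\Phi=T(\chi f_3-\delta_R+\delta_{-R})$ satisfies $\Pi\chi\Phi=0$. Both $\|\chi f_3\|$ and $\|\Phi\|$ are $O(t^{-1/4})=O(\sqrt R)$.

Choose an even real Schwartz function $\eta$ with $\int\eta=1$, $\eta(0)\neq0$ and spectrum in $[-1,1]$. Put

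$$S=\operatorname{sgn}*\,\eta,\qquad\eta_n(x)=\eta(x/n)/\eta(0),\qquad\psi=\chi\operatorname{sgn}.$$

Then $S\eta_n\in\mathcal H_-$ and $\|\psi-\chi S\|=O(R^{-2})$. Therefore $\langle\psi\eta_n,\Phi\rangle=o(1)$, uniformly in $n$. As $n\to\infty$ we have $(T-1)(\psi\eta_n)\to(T-1)\psi$ in $L^2$, and so

$$\int_R^\infty f_3+\int_R^\infty(T\psi-1)f_3-(T\psi)(R)=o(1).$$

Up to exponentially small terms, $(T\psi)(R)=\frac12$ and $(T\psi-1)(R+y)=-(T\zeta)(y)$. Let $g=f_3(R+\cdot)\in V_-$. The equations for $h_-$ and $f_3$ give

$$\langle g,T\zeta\rangle=\langle g,Th_-\rangle=(Th_-)(0)+o(1).$$

Equation (3.3) becomes $E_4/D_-=\frac12-(Th_-)(0)+o(1)$. Since $E_4(s;0)\sim D_-^0/2$, Eqs. (3.11) and (3.15) yield $E_4(s;t)/E_4(s;0)\to\varphi_{-1/2}(u_0)^2$.

### F. From gaps to spacings

Let $G=E_\beta(\cdot\,;t)$, which is convex. If $u_0<\infty$, the results above and Eq. (2.2) give $G(s+x/s)/G(s)\to e^{-\pi^2x/8}$ for every real $x$. Convexity implies convergence of the derivatives, so $-G'(s)\sim(\pi^2s/8)G(s)$. This also holds for $t=0$.

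If $u_0=\infty$, put $d=\varepsilon u^{2/3}/s=o(s)$. Then

$$\frac{G(s\pm d)}{G(s)}=e^{\mp[\pi^2\varepsilon/8+o(1)]u^{2/3}},\qquad\frac{G(s)-G(s+d)}d\le-G'(s)\le\frac{G(s-d)}d.$$

Since $\varepsilon$ is arbitrary, $\ln[-G'/(sG)]=o(u^{2/3})$. This proves the statements for $Q_\beta$. By Lemma 1 the argument can be repeated with $G=Q_1$, which proves the statement for $P_1$. The proofs of Theorems 1 and 2 are complete.

## IV. Summary

For the GOE to GUE transition with $\Lambda=o(\sqrt s)$, the leading effect of the perturbation on the tail depends only on $\Lambda s$ and is given by $\varphi_{1/2}^2$. For the GSE to GUE transition, $\varphi_{-1/2}^2$ plays the same role in the two ranges of Theorem 2.

At fixed coupling, the observation of Ref. [1] that the GOE dominates the tail remains true for infinite matrices at order $s^2$. The next term is of order $s^{4/3}$. It sets the bound (2.9), which cannot be lowered by enlarging the Gaussian matrices or by refitting their couplings. We have not treated $\Lambda\gtrsim\sqrt s$ or the transitions that preserve self-duality.

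## Appendix A: Proof of Lemma 1

We work on a circle of length $N=2n$, with antiperiodic functions on $(-N/2,N/2)$. Put $k_j=(2j-1)\pi/N$, $c_j=\cos k_jx$ and $s_j=\sin k_jx$ for $j\le n$. Let $\mathcal G=T\partial^{-1}$ for $\beta=1$ and $\mathcal G=T\partial$ for $\beta=4$. The circular transition ensembles [14] have densities proportional to

$$\det[c_j(x_i),s_j(x_i)]\;\operatorname{Pf}[\mathcal G(x_i-x_l)].\tag{A1}$$

Their correlation kernels are the Riemann sums, with mesh $2\pi/N$, of the kernel (2.1) [14,15]. These converge locally uniformly. By Hadamard's inequality the gap probabilities $E^N_\beta$ converge to $E_\beta$.

De Bruijn's formula and parity give

$$E^N_\beta=\det\langle\chi c_i,\mathcal G\chi s_j\rangle\big/\det\langle c_i,\mathcal Gs_j\rangle.$$

We now use

$$-k_j\partial^{-1}(\chi s_j)=\chi c_j+c_j(R)J,\tag{A2}$$

$$k_j^{-1}\partial(\chi s_j)=\chi c_j+\Big(\int_0^Rc_j\Big)(\delta_R+\delta_{-R}),\tag{A3}$$

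$$-\partial(\chi c_j)=k_j\chi s_j-c_j(R)(\delta_R-\delta_{-R}).\tag{A4}$$

Each line exhibits a rank-one perturbation of $M$. For the last one, we move $\partial$ onto $\chi c_i$ and pair with $s_j/k_j$.

Insert $\chi T\chi=T-JT-TJ+JTJ$. The ratios of determinants then take the form $\det[\delta_{ij}+(2\pi/N)Y_N(k_i,k_j)]$, where $Y_N$ converges uniformly on $[0,\pi]^2$ to a continuous kernel. They therefore converge to Fredholm determinants, and the rank-one formula gives the equalities (3.1)–(3.3).

In the third case $f_3(x)=\int_0^\pi w(k)\,k\sin kx\,dk$ with $w$ continuous. The rank-one term is $\int_0^\pi w(k)\cos kR\,dk$. By the Riemann–Lebesgue lemma it equals $\int_R^\infty f_3$.

For the inequalities, note that $T$ acts on even functions by the heat kernel $p^+$ on $(0,N/2)$, reflected at $0$ and killed at $N/2$. Its minors at ordered points are nonnegative [16]. Each $c_j$ is $\cos(\pi x/N)$ times a polynomial of degree $j-1$ in $\cos(2\pi x/N)$. Hence $\det[c_j(x_i)]$ has a fixed sign at ordered points of this interval.

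By Andréief's identity, the numerator obtained from Eq. (A2) is $2^n$ times the integral of

$$\det[c_j(x_i)]\,\det[p^+(x_i,y_l)]\,\det[c_j(\max(y_l,R))]$$

over ordered $x_i\in(R,N/2)$ and $y_l\in(0,N/2)$. For Eq. (A3), the maximum appears in the second determinant instead of the third. Both integrands are nonnegative. Restricting to $y_1>R$ gives the numerator of the circular version of $D_+$. Thus $E_\beta\ge D_+$.

Finally let $\beta=1$, and consider the convex set $x_1<\dots<x_N<x_1+N$. There the determinant in Eq. (A1) is proportional to $\prod_{i<l}\sin[\pi(x_l-x_i)/N]$, which is log-concave. The Pfaffian is proportional to the heat evolution of $\operatorname{Pf}[\operatorname{sgn}(x_l-x_i)]$, extended antiperiodically. By the reflection principle this is the probability that Brownian motion stays in the set up to time $t$.

Marginals of log-concave functions are log-concave [17]. So this probability is log-concave, and hence so is the spacing density. A unimodal density on $[0,\infty)$ with mean $1$ has its mode in $[0,2]$. Thus $Q_1^N$ is convex on $[2,\infty)$. Convexity of $E_1^N$ implies $Q_1^N\to Q_1$, which finishes the proof. ∎

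## Appendix B: Proof of Lemma 2

The Paley–Wiener theorem for radial functions in the plane shows that $W_\gamma$ consists of the Hankel transforms

$$g(y)=\int_0^a\phi(b)J_0(2\sqrt{by})\,db,\qquad\|g\|=\|\phi\|.$$

The classical Laplace transform of the Bessel function $J_0(2\sqrt{by})$ gives

$$\hat g(k)=\frac1{ik}\int_0^a\phi(b)e^{ib/k}db.$$

After the substitution $q=1/k$, the compression of $T$ becomes $1-\Gamma$. Here $\Gamma$ is convolution on $(0,a)$ with

$$\Gamma(b)=\frac1{2\pi}\int(1-e^{-t/q^2})e^{iqb}dq.$$

Set $x=aq/2$. Equation (2.3) shows that the determinant of $1-\Gamma$ is $\varphi_{-1/2}$ on functions that are even about $a/2$, and $\varphi_{1/2}$ on odd ones.

Fuchs' asymptotics of the largest prolate eigenvalue [18] imply, for $\phi$ supported in an interval of length $a$,

$$\int_{|q|>q_0}|\hat\phi|^2\ge ce^{-aq_0}\int|\hat\phi|^2.\tag{B1}$$

The choice $q_0=(t/a)^{1/3}$ gives the bound on $\tau_1$.

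Next, the substitution $q=1/k$ gives $\langle g,T\zeta\rangle=\langle g,(T-1)\zeta\rangle=\int_0^a\bar\phi(b)\Gamma(b)\,db$. Writing $\Gamma_b=\Gamma(\cdot-b)$, we obtain

$$h(0)=\int_0^a(1-\Gamma)^{-1}\Gamma_0.$$

Let $I$ denote integration from $a/2$, which maps even functions to odd ones. For even $\phi$, integration by parts yields

$$\partial\Gamma I\phi=\Gamma\phi-\tfrac12(\Gamma_0+\Gamma_a)\int_0^a\phi.$$

On odd functions $\Gamma=I\,\partial\Gamma$, and both factors are Hilbert–Schmidt. Exchanging them in the determinant and using the rank-one formula gives $\varphi_{1/2}=\varphi_{-1/2}[1+h(0)]$.

Finally, $\partial_yJ_0(2\sqrt{by})=-\int_0^bJ_0(2\sqrt{b'y})\,db'$. Hence the derivative $h'$ on $y>0$ belongs to $W_\gamma$. Integration by parts gives

$$\langle h',Th\rangle=-h(0)(Th)(0),\qquad\langle h',T\zeta\rangle=(Th)(0)-\tfrac12h(0).$$

By Eq. (3.5) these are equal, so $[1+h(0)][\frac12-(Th)(0)]=\frac12$. ∎

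## Appendix C: Proof of Lemma 3

### 1. A weighted Bernstein inequality

Put $X=\sqrt{R^2+\theta r^2}$. Then $\|g\|^2=\frac12\int_{\mathbb R}|F|^2\omega\,dr$ with $\omega=|r|X^{2\kappa-1}R^{-2\kappa}$. Let $\tilde\omega$ be the same weight with $|r|$ replaced by $1+|r|$. It satisfies

$$\tilde\omega\ge1/R,\qquad\tilde\omega(r)\le(1+|r-r'|)^2\,\tilde\omega(r').$$

In particular $F\in L^2$. Thus $F$ is reproduced by convolution with a fixed Schwartz function whose transform is $1$ on $[-4,4]$. The inequalities of Cauchy–Schwarz and Young give

$$\sup|F|^2\tilde\omega+\int|F'|^2\tilde\omega\le C\int|F|^2\tilde\omega.$$

By the bound on the supremum, the interval $|r|\le1/(4C)$ carries at most half of the last integral. Outside it $\tilde\omega$ is comparable to $\omega$, so the right side is $O(\|g\|^2)$. The Phragmén–Lindelöf principle now gives Eq. (3.7).

Put $\ell=\delta R$ and assume $\|g\|=1$ from now on. Let $m_1$ rise linearly from $0$ at $\ell/2$ to $1$ at $\ell$ and be constant elsewhere. Since $(dr/dy)^2\le1+R/(2y)$, the bound on $F'$ gives

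$$\|(m_1g)'\|\le K_0:=C\delta^{-1/2}.\tag{C1}$$

### 2. A map from $V$ to $V'$

Put $L=\sqrt\delta R$, so that $\Omega=\ell^2/L=\delta L$. Let $m_0$ be the trapezoid equal to $1$ on $|y|\le2\ell$ and to $0$ on $|y|\ge3\ell$. Let $m$ be its convolution with a Gaussian of variance $L$. Then $m$ is entire, and

$$|m(y+iv)|\le e^{v^2/2L}m(y).$$

On the real line $0\le m\le1$ and $|m'|\le1/\ell$. Moreover, $1-m\le2e^{-\Omega/2}$ for $|y|\le\ell$, and $m\le e^{-\Omega/2}$ for $y\ge4\ell$.

We construct a linear map $g\mapsto\tilde g\in V'$ such that

$$\|\tilde g-mg\|\le e^{-\Omega/3}.\tag{C2}$$

Let $r$ now be the variable of $V'$, so that $y=r^2/(R+\sqrt{R^2+\theta'r^2})$. The function

$$G(r)=m(y)\,g(y)\,(1+\theta'y/R)^{-\kappa'}$$

is even and continues analytically to the rectangle $|\operatorname{Re}r|\le4L$, $|\operatorname{Im}r|\le L$.

In this rectangle $dy/dr=O(\sqrt\delta)$, and hence $(\operatorname{Im}y)^2/L\le C\delta|\operatorname{Im}r|$. The variable of $V$ is $r[(2R+\theta y)/(2R+\theta'y)]^{1/2}$. It is real for real $r$ and has derivative $1+O(\delta)$. Equation (3.7) therefore gives

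$$|G(r)|\le C\sqrt R\;m(\operatorname{Re}y)\,e^{\gamma_1|\operatorname{Im}r|},\qquad\gamma_1=\gamma+C_1\delta.$$

On the vertical sides we have $\operatorname{Re}y\ge4\ell$.

Let $G_1$ equal $G$ on $[-4L,4L]$ and zero elsewhere. In its Fourier integral, move the contour to the boundary of the upper or lower half of the rectangle. For $|k|\ge\gamma_1+\delta$ this yields

$$|\hat G_1(k)|+|\hat G_1'(k)|\le\frac{CR^3e^{-\Omega/2}}{|k|-\gamma_1}.$$

Define $\tilde F$ by multiplying $\hat G_1$ by the trapezoid equal to $1$ on $|k|\le\gamma_1+\delta$ and to $0$ on $|k|\ge\gamma_1+2\delta$. Then $\tilde F$ is even and of type at most $\gamma'$. By Plancherel's theorem,

$$\int(1+r^2)|\tilde F-G_1|^2dr\le C_\delta R^6e^{-\Omega}.$$

Let $\tilde g$ correspond to $\tilde F$ through Eq. (3.4). The weight of $V'$ is at most $2(1+r^2)$, and the discarded part of $mg$ lies in $y\ge4\ell$. This proves Eq. (C2).

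### 3. The min–max values

Put $t'=(1+\delta)t$. Take a $j$-dimensional subspace of $V$ on whose unit sphere $\langle g,T_tg\rangle\le\tau$, with $\tau$ arbitrarily close to $\tau_j$.

Up to an error $2e^{-\Omega/2}$ in norm, $(1-m)g$ equals $(1-m)m_1g$. By Eq. (C1), the derivative of the latter function has norm at most $2K_0$. Since $1-e^{-tk^2}\le tk^2$ and $T_{t'}\le T_t$,

$$\|(1-T_{t'})^{1/2}mg\|\ge\sqrt{1-\tau}-2K_0\sqrt t-2e^{-\Omega/2}.$$

Together with $\|mg\|\le1$, Eq. (C2) and the min–max principle, this proves Eq. (3.8). If the right side of Eq. (3.8) is positive, the same bound shows that the map is injective on the subspace. Otherwise there is nothing to prove.

For Eq. (3.9), split the frequencies at $|k|=8K_0$. By Eq. (C1) and the assumption on $\tau_j$,

$$\langle g,m_1g\rangle\le\tfrac18+e^{32tK_0^2}\sqrt\tau\le\tfrac14.$$

So at least $3/4$ of the mass of $|g|^2$ lies in $(0,\ell)$, and $\|\tilde g\|\ge\frac12$. Furthermore,

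$$t(k-k')^2\le t'k^2+(1+\delta^{-1})\,t\,k'^2,\qquad|\hat m(k')|=|\hat m_0(k')|e^{-Lk'^2/2}.$$

We have $L\ge(1+\delta^{-1})t$, and $\|\hat m_0\|_1$ is an absolute constant. Young's inequality therefore gives $\|T_{t'}^{1/2}mg\|\le C\|T_t^{1/2}g\|$. Equation (C2) and the min–max principle now give Eq. (3.9). ∎

## Appendix D: Large-$u$ behavior of $\varphi_\nu$

Let $B$ be a standard Brownian motion and $\nu>-1$. Ramírez and Rider [19, Theorem 1 and Eq. (1.4)] showed that the points $x_j^2/4$ have the law of the spectrum of a diffusion generator on $(0,\infty)$, killed at $0$. Its speed density is $e^{-(\nu+1)v-\sqrt2B_v}$, its scale density is $e^{\nu v+\sqrt2B_v}$, and its inverse is almost surely of trace class. Taking the trace of the Green function gives

$$\varphi_\nu(u)=\Big\langle\exp\Big(-\int_0^\infty4w^3X_v\,dv\Big)\Big\rangle,\qquad X_v=\int_0^ve^{-\nu(v-v')-\sqrt2(B_v-B_{v'})}dv',$$

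where $w=w_0e^{-v/3}$ and $w_0=(u/4)^{1/3}$. We assume $w_0\ge1$. Note that $dX=[1+(1-\nu)X]dv-\sqrt2X\,dB$.

*Upper bound.* Put $z=2wX$ and

$$Z_v=\exp\Big[\frac w2(2-z)_+^2+\int_0^v(3w^2-Cw-4w^3X)\,dv'\Big].$$

By Itô's formula, the drift of $Z$ divided by $Z$ is

$$w^2\big[3-2z-2(2-z)_++z^2(2-z)_+^2\big]-Cw+O(w).$$

The bracket equals $z^2(2-z)^2-1$ for $z\le2$ and $3-2z$ for $z\ge2$, so it is nonpositive. For large $C$, $Z$ is thus a supermartingale with $Z_0=e^{2w_0}$. Fatou's lemma gives $\ln\varphi_\nu\le-\frac92w_0^2+O(w_0)$.

*Lower bound.* Let $v_0=3\ln w_0$, so that $w(v_0)=1$. The integral over $v>v_0$ has the form $X_{v_0}Y_1+Y_2$. Here $(Y_1,Y_2)$ is finite and independent of the past, and its law does not depend on $u$. The conditional average of the corresponding exponential is therefore at least $c\,e^{-CX_{v_0}}$.

On $[0,v_0]$, change the measure so that $\sqrt2B$ has drift $2w+1-\nu$. The relative entropy is $\frac14\int_0^{v_0}(2w+1-\nu)^2dv=\frac32w_0^2+O(w_0)$. Since $w$ decreases, under the new measure

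$$\langle X_v\rangle=\int_0^ve^{-\int_{v'}^v2w}\,dv'\le\frac1{2w(v)}.$$

Hence $\int_0^{v_0}4w^3\langle X_v\rangle\,dv\le3w_0^2$ and $\langle X_{v_0}\rangle\le\frac12$. Jensen's inequality gives $\ln\varphi_\nu\ge-\frac92w_0^2-O(w_0)$, which proves Eq. (2.4). ∎
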